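# The Cost of Ruling Out Longer Waits in Bandits with Controlled Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that restarts a task never sees what a slightly longer wait would have earned. We determine the cost of this missing information in the bandit model of Cayci, Eryilmaz and Srikant, who obtained $O(\log\tau)$ regret over a horizon $\tau$ for finitely many restart times and $O(\sqrt{\tau\log\tau})$ regret for an interval. We show that on an interval, logarithmic regret is incompatible with a square-root worst-case guarantee. A policy with worst-case regret $O(\sqrt{\tau\log\tau})$ has regret at least $(\frac18-o(1))\log^2\tau$ on *every* instance whose longest permitted restart time is suboptimal. It has regret $\Omega((\tau/\log\tau)^{1/4})$ on *every* instance with a smooth, nondegenerate optimum. One policy that does not know the instance attains both bounds, the first with the exact constant for all finitely supported completion times. We also determine how these costs vary with the strength of the worst-case guarantee.

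## 1. Introduction

Randomized solvers and search processes are often faster when slow runs are abandoned and started afresh. If the completion time distribution is unknown, the restart time must be learned from the runs themselves. The feedback is one-sided: a run reveals the outcome of every shorter restart time, but an abandoned run does not reveal the outcome of a longer one.

Cayci, Eryilmaz and Srikant (2020a), henceforth CES, use this structure to obtain logarithmic regret for a finite set of restart times, and $O(\sqrt{\tau\log\tau})$ regret for an interval under a smoothness assumption. They prove no regret lower bound. We ask how small the regret on a given instance can be if a square-root guarantee must hold on all instances.

The obstacle is that a better restart time may be hidden just beyond the apparent optimum, at any distance. Each scale of distance has to be checked separately. At a sharp optimum there are logarithmically many scales, each of logarithmic cost. At a smooth optimum the finest scale dominates and its cost is polynomial. These costs remain even if the controller has guessed the instance correctly in advance.

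### 1.1 Related Work

Restart strategies for Las Vegas algorithms were analyzed by Luby et al. (1993). Logarithmic regret bounds for finitely many restart times appear in Cayci et al. (2019) and Sharoff et al. (2020); see also Cayci et al. (2025). Cayci et al. (2020b) prove a logarithmic lower bound for budgeted bandits without restarts. Lattimore et al. (2014) study waiting times with an additive loss.

In ordinary finite-armed bandits, optimal logarithmic and square-root guarantees can hold together (Garivier et al., 2022). The closest negative result that we know is Theorem 2 of Cesa-Bianchi et al. (2019) for posted prices. By adding an atom next to the optimal price, they show that $O(\sqrt T)$ worst-case regret forces $\Omega(\sqrt T)$ regret on a particular instance. We also add atoms, but right-censored feedback is much more informative, and our bound comes from combining all scales. Other obstructions for infinite action sets are due to Kleinberg and Slivkins (2010) and Locatelli and Carpentier (2018). Bachoc et al. (2021) express the cost of certifying a Lipschitz optimum as an integral over gaps.

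We use the change-of-measure method in the form of Garivier et al. (2019), one-sided elimination as in Zhao and Chen (2019), and the truncated logarithmic confidence levels of Lai (1987) and Audibert and Bubeck (2009).

Our contributions concern policies with worst-case regret at most $\epsilon\tau$.

- We prove the lower bound $(\frac12-o(1))\log^2(1/\epsilon)$ on every instance whose longest restart time is suboptimal (Theorem 1).
- Under a regularity condition, we characterize the least possible regret on an instance, up to a constant factor, by an explicit integral (Theorems 2 and 3). For the smoothness exponent $q$ of CES, it is $\Theta(\epsilon^{-(1-1/q)})$.
- We give one policy that attains the constant $\frac12$ on all discrete instances and the optimal order on all smooth instances (Theorem 4).

### 1.2 Notation

We write $x\wedge y$ and $x\vee y$ for minimum and maximum, $x_+=x\vee0$, and $\log_+x=(\log x)_+$. Logarithms are natural. The symbol $\lesssim$ hides a factor that depends only on the constant $\mu_*$ below. Constants in $O$, $\Omega$ and $\Theta$ may also depend on the instance and on fixed exponents. The horizon $\tau$ is always sufficiently large.

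## 2. System Setup

We use the single-arm setting of CES (Section 6.3), with zero resetting time. After rescaling time, the restart times form an interval $\mathbb T=[t_0,1]$ with $0<t_0<1$. An *instance* $P$ is the law of a completion time and reward $(X,R)\in(0,\infty]\times[0,1]$, which may be dependent. For a fixed $\mu_*\in(0,t_0]$, let $\mathcal P$ be the class of instances with $\mathbb E[X\wedge t_0]\ge\mu_*$. No moment condition is imposed.

Trial $i$ draws an independent copy $(X_i,R_i)$. With restart time $t$, the controller observes its duration and reward,
$$U_i(t)=X_i\wedge t,\qquad V_i(t)=R_i\,\mathbb I\{X_i\le t\}.$$
A policy $\pi$ chooses restart times $\nu_i\in\mathbb T$ from past feedback. It may randomize, and it knows $\tau$, $\mathbb T$ and $\mu_*$. Let $T_n=\sum_{i\le n}U_i(\nu_i)$ and $N=\inf\{n:T_n>\tau\}$. The regret is
$$\mathtt{REG}_\pi(\tau;P)=\mathtt{OPT}(\tau;P)-\mathbb E\sum_{i\le N}V_i(\nu_i),$$
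where $\mathtt{OPT}$ is the supremum of the expected reward over all policies.

**Definition 1 (Robust Policies).** A policy is *$\epsilon$-robust* if $\mathtt{REG}_\pi(\tau;Q)\le\epsilon\tau$ for every $Q\in\mathcal P$. Let
$$F_P(\tau,\epsilon)=\inf\{\mathtt{REG}_\pi(\tau;P):\ \pi\text{ is }\epsilon\text{-robust}\}.$$

The infimum includes policies tailored to $P$. Unless stated otherwise, $\epsilon=\epsilon(\tau)$ satisfies $\epsilon\ge\sqrt{\log\tau/\tau}$ and $\epsilon\to0$.

Put $\mu(t)=\mathbb E U_1(t)$ and $v(t)=\mathbb E V_1(t)$. The reward rate is $r=v/\mu$. It is upper semicontinuous, so it attains a maximum $r^*\le1/\mu_*$. The loss per trial is
$$\Delta(t)=r^*\mu(t)-v(t)=\mu(t)\big(r^*-r(t)\big)\in[0,1/\mu_*].$$
This function is lower semicontinuous and right-continuous, and for $s<t$,
$$\Delta(t)-\Delta(s)=r^*\int_s^t\mathbb P(X>y)\,dy-\mathbb E[R\,\mathbb I\{s<X\le t\}].\tag{1}$$
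For $u\ge0$, define
$$z(u)=\max\{t\in\mathbb T:\Delta(t)\le u\},\qquad t^*=z(0),\qquad w(u)=z(u)-t^*.$$
Thus $t^*$ is the largest optimal restart time. By compactness, $w(u)\to0$ as $u\to0$. We call $P$ *nontrivial* if $t^*<1$.

Continue every policy beyond the horizon, and write $G(n)=\mathbb E\sum_{i\le n}\Delta(\nu_i)$ and $\bar n=\lceil2\tau/\mu_*\rceil$.

**Lemma 1 (Regret Decomposition).** There is a constant $C(\mu_*)$ such that, for every policy and instance,
$$G(\lfloor\tau\rfloor)-1/\mu_*\le\mathtt{REG}_\pi(\tau;P)\le G(\bar n)+C(\mu_*).$$

*Proof.* Since $U_i(\nu_i)\ge X_i\wedge t_0$, Hoeffding's inequality gives $\mathbb P(N>n)\le e^{-n\mu_*^2/2}$ for $n\ge\bar n$. Hence $\mathbb E(N-\bar n)_+\lesssim1$. Both $\nu_i$ and $\{N\ge i\}$ are determined before trial $i$, so the expected reward equals
$$r^*\mathbb ET_N-\mathbb E\sum_{i\le N}\Delta(\nu_i).$$
We have $\tau<T_N\le\tau+1$, and the constant policy $t^*$ makes the sum zero. Therefore both $\mathtt{OPT}$ and $r^*\mathbb ET_N$ lie in $[r^*\tau,r^*(\tau+1)]$. The claim follows because $N>\tau$. ∎

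## 3. Application: Restarting a Randomized Solver

For a solver, $R=1$ and the total reward counts completed runs. Two kinds of running time distribution illustrate our results. We define them for general rewards.

**Definition 2 (Discrete and Smooth Instances).** A nontrivial instance is *discrete* if $X$ takes finitely many values. It is *smooth* if $r$ has a unique maximizer $t^*\in(t_0,1)$, $r$ is $C^\infty$ near $t^*$ with $r''(t^*)<0$, and $X$ has a bounded density near $t^*$.

A solver that finishes at a fixed time in $(t_0,1)$ or hangs forever, with equal probabilities, is discrete. For a Pareto running time $\mathbb P(X>t)=(t_0/t)^\alpha$, we have
$$r'(t)=\frac{\mathbb P(X>t)}{\mu(t)}\Big(\frac\alpha t-r(t)\Big).$$
Every critical point therefore has $r''<0$. Since $r(t_0)=0$, this instance is smooth whenever $r(1)>\alpha$, which holds for small $t_0$.

Theorems 1, 2 and 4 give the following least possible regrets, where $C_0=C_0(\mu_*)$. In each row, one policy attains both entries on all the instances concerned.

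| Allowed worst-case regret | Every discrete instance | Every smooth instance |
|---|---|---|
| $C_0\sqrt{\tau\log\tau}$ | $(\frac18+o(1))\log^2\tau$ | $\Theta((\tau/\log\tau)^{1/4})$ |
| $\tau^a$, with $\frac12<a<1$ | $(\frac{(1-a)^2}2+o(1))\log^2\tau$ | $\Theta(\tau^{(1-a)/2})$ |

We prove the lower bounds first.

## 4. Regret Lower Bounds

### 4.1 How Often a Robust Policy Must Wait

**Lemma 2 (Necessary Exploration).** Let $z\in\mathbb T$. Suppose $P,Q\in\mathcal P$ agree as measures on $\{X<z\}$, and $r_Q^*\ge r_P^*+\zeta$ with $0<\zeta\le1$. For an $\epsilon$-robust policy, the number $M$ of indices $i\le\tau$ with $\nu_i\ge z$ satisfies
$$\mathbb E_PM\ge\frac{\log\big(\mu_*\zeta/(5\epsilon)\big)}{\mathrm{KL}(P\|Q)+3\epsilon^2}.$$

*Proof.* We may assume that the numerator is positive. Put $n=\lfloor\tau\rfloor$ and $A=\{M\le n/2\}$. A restart time $t<z$ has the same feedback law under $P$ and $Q$, so $\Delta_Q(t)\ge\mu_*\zeta$. By Lemma 1,
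$$\mathbb P_Q(A)\,\mu_*\zeta n/2\le\epsilon\tau+1/\mu_*\le\tfrac54\epsilon n.$$
Thus $\mathbb P_Q(A)\le e^{-\Lambda}$, where $\Lambda=\log(2\mu_*\zeta/(5\epsilon))\in(0,\log\tau]$.

By the chain rule, the divergence between the two laws of the first $n$ trials is at most $\mathrm{KL}(P\|Q)\,\mathbb E_PM$. By data processing, it is at least $\mathbb P_P(A)\log(1/\mathbb P_Q(A))-\log2$. Markov's inequality now gives
$$\mathrm{KL}(P\|Q)\,\mathbb E_PM\ge(1-2\mathbb E_PM/n)\Lambda-\log2.$$
Rearrange and use $2\Lambda/n\le3\epsilon^2$. ∎

Fix a nontrivial $P$ and put $\sigma=\Delta(1)/(2r^*)>0$. For $0\le u\le\Delta(1)/2$,
$$\Delta(z(u))=u,\qquad \Delta\ge u\text{ on }[z(u),1],\qquad \mathbb P(X>z(u))\ge\sigma,\qquad w(u)\ge u/r^*.\tag{2}$$
The first two statements follow from the maximality of $z(u)<1$ and right-continuity. The last two follow from (1) on $[z(u),1]$ and $[t^*,z(u)]$.

Let $M(u)$ count the indices $i\le\tau$ with $\nu_i\ge z(u)$. Writing $\Delta(t)=\int_0^\infty\mathbb I\{\Delta(t)\ge u\}\,du$, we obtain from Lemma 1 and (2) that
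$$\mathtt{REG}_\pi(\tau;P)\ge\int_0^{\Delta(1)/2}\mathbb E_PM(u)\,du-1/\mu_*.\tag{3}$$
A long trial is informative about many levels $u$ at once, but (3) charges it for each of them. This lets us add up the bounds from different alternatives.

### 4.2 A Bound for Every Instance

**Theorem 1 (Universal Lower Bound).** For every nontrivial $P\in\mathcal P$,
$$\liminf_{\tau\to\infty}\frac{F_P(\tau,\epsilon)}{\log^2(1/\epsilon)}\ge\frac12.$$

*Proof.* Fix $\eta\in(0,1)$. For small $u$, let $z=z(u)$, $p=(1+\eta)u$ and $\bar p=\mathbb P(X>z)\ge\sigma$. Move mass $p$ from the tail to a rewarded completion at time $z$:
$$Q=P|_{\{X\le z\}}+(1-p/\bar p)\,P|_{\{X>z\}}+p\,\delta_{(z,1)}.$$
This instance agrees with $P$ on $\{X<z\}$, so it belongs to $\mathcal P$. We have $\mu_Q(z)=\mu(z)$ and, by (2),
$$v_Q(z)=v(z)+p=r^*\mu(z)+\eta u.$$
Hence $r_Q^*\ge r^*+\eta u$. Moreover, there is $\bar u=\bar u(P,\eta)>0$ such that, for $u\le\bar u$,
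$$\mathrm{KL}(P\|Q)\le-\bar p\log(1-p/\bar p)\le\frac p{1-p/\sigma}\le(1+2\eta)u.$$

Let $k=5/(\mu_*\eta)$. For $u\ge k\epsilon$ we have $3\epsilon^2\le\eta u$. By Lemma 2 and (3), every $\epsilon$-robust policy satisfies
$$\mathtt{REG}_\pi(\tau;P)+\frac1{\mu_*}\ge\int_{k\epsilon}^{\bar u}\frac{\log(u/(k\epsilon))}{(1+3\eta)u}\,du=\frac{\log^2(\bar u/(k\epsilon))}{2(1+3\eta)}.$$
Let $\tau\to\infty$ and then $\eta\to0$. ∎

**Remark 1.** Take $\epsilon=e^{-c\sqrt{\log\tau}}$ with $c$ large. A policy with $O(\log\tau)$ regret on even one nontrivial instance must then have worst-case regret at least $\tau e^{-O(\sqrt{\log\tau})}$. The alternatives preserve unit rewards and add only one atom, so this remains true within the class of solvers with finitely supported running times.

### 4.3 Flat Optima

When the reward rate falls slowly after $t^*$, extra completions can hide among those already present. The relevant quantity is
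$$\Gamma_P(\epsilon)=\int_\epsilon^1\frac{w(u)}{u^2}\log\frac u\epsilon\,du.$$
By (2), $\Gamma_P(\epsilon)=\Omega(\log^2(1/\epsilon))$ for nontrivial $P$. For fixed $k\ge1$ and $\bar u\in(0,1]$, substitution and the monotonicity of $w$ therefore give
$$\int_{k\epsilon}^{\bar u}\frac{w(u)}{u^2}\log\frac u{k\epsilon}\,du\ge\frac{\Gamma_P(\epsilon)-O(\log(1/\epsilon))}k=\frac{1-o(1)}k\,\Gamma_P(\epsilon).\tag{4}$$

**Assumption 1.** The instance is nontrivial, and there are constants $\kappa,K>1$ such that:

1. $w(\kappa u)\ge2w(u)$ for all small $u$.
2. $\mathbb P(X\in J)\le K\big(|J|+\mathbb E[R\,\mathbb I\{X\in J\}]\big)$ for every interval $J$ in some open right neighborhood of $t^*$.

The first condition holds if $w(u)=\Theta(u^{1/q})$ for some $q\ge1$. The second holds if $R$ is bounded away from zero or $X$ has a bounded density just after $t^*$. Discrete and smooth instances satisfy both.

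**Theorem 2 (Instance-Wise Lower Bound).** Under Assumption 1, $F_P(\tau,\epsilon)=\Omega(\Gamma_P(\epsilon))$.

*Proof.* For each small $u$, we construct $Q$ agreeing with $P$ on $\{X<z(u)\}$ such that
$$r_Q^*\ge r^*+u/2,\qquad \mathrm{KL}(P\|Q)=O\big(u^2/w(u)\big).\tag{5}$$
If $r^*\sigma w(u)\le4\kappa u$, the alternative from Theorem 1 with $\eta=1/2$ does this.

Otherwise, put $z'=z(\kappa u)$ and $J=(z(u),z']$. Its length $x$ is at least $w(u)$. Let $a=\mathbb E[R\,\mathbb I\{X\in J\}]$. By (1) and (2),
$$r^*x\ge a\ge r^*\sigma x-\kappa u\ge r^*\sigma x/2.$$
Assumption 1 gives $\mathbb P(X\in J)=O(x)$. Set
$$\theta=2\kappa u/a=O(u/x),\qquad p=\theta\,\mathbb P(X\in J)=O(u).$$
For small $u$ we have $p\le\sigma/2$. Define $dQ/dP$ to be $1+\theta$ on $\{X\in J\}$, $1-p/\mathbb P(X>z')$ on $\{X>z'\}$, and $1$ elsewhere. Then $\mu_Q(z')\le\mu(z')$ and
$$v_Q(z')=v(z')+2\kappa u=r^*\mu(z')+\kappa u,$$
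so $r_Q^*\ge r^*+u$. Bounding the divergence by the $\chi^2$-divergence gives
$$\mathrm{KL}(P\|Q)\le\theta^2\,\mathbb P(X\in J)+2p^2/\sigma=O(u^2/x).$$
This proves (5).

For $u\ge\epsilon$, we also have $\epsilon^2\le u^2/w(u)$. With $k=10/\mu_*$, Lemma 2 yields
$$\mathbb E_PM(u)\ge c\,\frac{w(u)}{u^2}\log\frac u{k\epsilon}\qquad(k\epsilon\le u\le\bar u)$$
for some $c,\bar u>0$ depending on $P$. Apply (3) and (4). ∎

The next section shows that these bounds can be attained.

## 5. Online Learning Algorithms with Matching Regret

### 5.1 Estimation from Right-Censored Feedback

Our algorithms use *blocks* of consecutive trials, whose length is fixed when the block starts. For a block, let $\hat v$, $\hat\mu$ and $\hat S$ be the empirical versions of $v$, $\mu$ and $S(t)=\mathbb P(X\ge t)$. Put $\hat r=\hat v/(\hat\mu\vee\mu_*)$. These functions are defined on all of $\mathbb T$ by the uncensored samples. The controller can evaluate them up to the smallest restart time used in the block.

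To compare $t$ with a candidate $s$, we use
$$g(t)=v(t)\mu(s)-v(s)\mu(t)=\mu(t)\Delta(s)-\mu(s)\Delta(t)\tag{6}$$
and its estimate $\hat g(t)=\hat v(t)\hat\mu(s)-\hat v(s)\hat\mu(t)$.

**Lemma 3 (Concentration).** There are constants $c_1>0$ and $c_0=c_0(\mu_*)\in(0,1]$ such that the following hold for a block of length $n$.

(a) With probability at least $1-\tau^{-3}$,
$$\|\hat v-v\|_\infty+\|\hat\mu-\mu\|_\infty+\|\hat S-S\|_\infty\le\delta(n):=c_1\sqrt{\log\tau/n}.$$

(b) For $t>s$ and $\xi>0$,
$$\mathbb P\Big(\sup_{[s,t]}|\hat g-g|\ge\xi\Big)\le4\exp\Big(-\frac{c_0n\xi^2}{t-s+g(t)_++\xi}\Big).$$

The proof is in Appendix A. A block satisfying the inequality in (a) is *clean*. It then has
$$\|\hat g-g\|_\infty\le2\delta(n),\qquad\|\hat r-r\|_\infty\le\rho(n):=\delta(n)/\mu_*^2.$$
Our algorithms use $\lesssim\tau$ blocks within $2\bar n$ trials. The event that one of them is not clean has probability $\lesssim\tau^{-2}$ and contributes $\lesssim1$ to $G(2\bar n)$. Its complement is the *clean event*.

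**Algorithm 1: ELIM.** Set $b_0=1$. In epoch $m=0,1,\dots$, run a block of $2^m$ trials with restart time $b_m$. Let $b_{m+1}$ be the largest $t\in[t_0,b_m]$ with
$$\hat r(t)\ge\max_{[t_0,b_m]}\hat r-2\rho(2^m).$$

Maxima here and below exist by upper semicontinuity. On the clean event, induction gives
$$t^*\le b_{m+1},\qquad r^*-r(b_{m+1})\le4\rho(2^m).\tag{7}$$
Summing over epochs, ELIM has $G(n)\lesssim\sqrt{n\log\tau}$ for $n\le2\bar n$. Thus the order $\sqrt{\tau\log\tau}$, which CES obtain under smoothness, is available uniformly on $\mathcal P$.

### 5.2 Checking a Candidate: AUDIT

The next algorithm tests restart times above a candidate $s$. It accepts a probability of order $\epsilon/u$ of missing an improvement of size $u$. Its bonus at distance $x$ from $s$ is
$$\beta_n(x)=\frac8{c_0}\Big(\sqrt{\frac{xy}n}+\frac yn\Big),\quad\text{where}\quad y=\log_+\frac{\omega_n(x)}\epsilon,\quad\omega_n(x)=\sqrt{\frac xn}+\frac1n.$$

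**Algorithm 2: AUDIT$(s,\epsilon,b_0)$.** In epoch $m=0,1,\dots$:

1. Run a block of $2^m$ trials with restart time $b_m$.
2. If $\hat g(t)>\epsilon+2\delta(2^m)$ for some $t\in[t_0,b_m]$, raise an *alarm* and switch to a fresh run of ELIM.
3. Otherwise, let $b_{m+1}$ be the largest $t\in[s,b_m]$ with $\hat g(t)+\beta_{2^m}(t-s)\ge\epsilon$. If there is none, set $b_{m+1}=s$.

**Theorem 3 (Optimal Trade-off).** There is $C_0=C_0(\mu_*)\ge1$ such that AUDIT$(s,\epsilon,1)$ is $C_0\epsilon$-robust for every $s\in\mathbb T$. Its regret is $O(\Gamma_P(\epsilon))$ on every nontrivial $P$ with $t^*=s$. Consequently, under Assumption 1, if $\epsilon\ge C_0\sqrt{\log\tau/\tau}$ and $\epsilon\to0$, then
$$F_P(\tau,\epsilon)=\Theta(\Gamma_P(\epsilon)).$$

The proof, in Appendix B, bounds the probability of discarding the optimum and then counts the trials at each level of loss.

**Remark 2.** The smoothness condition of CES describes an optimum with $r^*-r(t)=\Theta(|t-t^*|^q)$ for some $q>1$. In that case $w(u)=\Theta(u^{1/q})$ and $\Gamma_P(\epsilon)=\Theta(\epsilon^{-(1-1/q)})$. Suppose also that rewards are unit or the density is bounded. The least regret compatible with a $C_0\sqrt{\tau\log\tau}$ guarantee is then
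$$\Theta\big((\tau/\log\tau)^{(q-1)/(2q)}\big).$$

### 5.3 One Policy for Discrete and Smooth Instances

We now remove the need for a candidate. Fix $\gamma\in(0,1/2)$ and suppose $\epsilon\le\tau^{-\gamma}$.

**Algorithm 3.**

1. *Classify.* Run ELIM through the first epoch $m$ with $2^m\ge\log^2\tau$, and put $b=b_{m+1}$. Let $\mathcal X$ list the completion times in $[t_0,b]$ that had positive reward in this epoch. If some value occurs exactly once in $\mathcal X$, use Step 3. Otherwise use Step 2.

2. *Sweep.* Let $s=\max(\mathcal X\cup\{t_0\})$. From the last epoch, compute
$$\lambda=\big(\hat r(b)-\rho(2^m)\big)_+\big(\hat S(b)-\delta(2^m)\big)_+.$$
For each integer $1\le i<1/\epsilon$, run one trial with restart time
$$b\wedge\Big(s+\frac{\log(1/(\epsilon i))}{\lambda i}\Big),$$
read as $b$ if $\lambda=0$. If one of these trials completes after time $s$ with positive reward, use a fresh run of ELIM from then on. Otherwise the sweep *passes*, and we use AUDIT$(s,\epsilon,s)$ from then on.

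3. *Extrapolate.* Set
$$n_k=2^k\lceil\tau^{\gamma/2}\rceil,\qquad\epsilon_k=\epsilon\sqrt{\tau/n_k},\qquad h=\tau^{-\gamma/10},\qquad d=\lceil5/\gamma\rceil.$$
In phase $0$, run $n_0$ trials with restart time $1$, and let $s_0$ maximize $\hat r$. For $k\ge1$:
   - Treat phase $k-1$ as a block. Let $\hat p$ be the polynomial of degree at most $d$ that equals its $\hat r$ at $s_{k-1}-ih$ for $i=0,\dots,d$.
   - Let $s_k$ maximize $\hat p$ on $[s_{k-1}-h,s_{k-1}+h]$. If phase $k-1$ raised an alarm, or the nodes or this interval leave $\mathbb T$, set $s_k=s_{k-1}$ instead.
   - In phase $k$, run AUDIT$(s_k,\epsilon_k,1)$ for $n_k$ trials.

A phase without an alarm uses only restart times at least as large as its candidate, so the interpolated values are observable.

**Theorem 4 (Simultaneous Optimality).** Let $\sqrt{\log\tau/\tau}\le\epsilon\le\tau^{-\gamma}$. After enlarging $C_0(\mu_*)$ if necessary, Algorithm 3 is $C_0\epsilon$-robust. Its regret is $(\frac12+o(1))\log^2(1/\epsilon)$ on every discrete instance and $\Theta(\epsilon^{-1/2})$ on every smooth instance.

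The proof is in Appendix C. On a discrete instance, the sweep performs asymptotically the exploration that Theorem 1 requires. On a smooth instance, extrapolation makes the cost of finding $t^*$ no larger in order than the cost of checking it.

## 6. Conclusions

With an interval of restart times, a worst-case guarantee forces exploration beyond the optimum on every nontrivial instance. We determined its cost exactly to first order for discrete instances, and up to a constant factor under Assumption 1.

We treated one arm, zero resetting time and a known horizon. The lower bounds therefore limit any algorithm for the general model of CES, but our upper bounds are proved only in this setting. For optima other than the discrete and smooth ones, our matching policy is given $t^*$ as a candidate. Removing that input, and finding the leading constant for smooth instances, remain open.

## Appendix A. Proof of Lemma 3

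Let $(f_t)$ be $[0,1]$-valued functions indexed by a compact interval. Suppose they are nondecreasing and right-continuous in $t$, with $\mathbb Ef_t\le m$ for all $t$. Let $Z$ be the supremum of the absolute deviations of their empirical means over $n$ samples. We use two published results.

- The subgraphs are nested, so they have VC index at most two, and the envelope has second moment at most $m$. Hence $\mathbb EZ\le C\sqrt{m/n}$ for an absolute $C$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).
- With probability at least $1-e^{-y}$, we have $Z\le\mathbb EZ+\sqrt{2y(m+2\mathbb EZ)/n}+y/(3n)$ (Bousquet, 2002).

Thus, for $y\ge1$ and an absolute $C'$,
$$\mathbb P\Big(Z>C'\big(\sqrt{my/n}+y/n\big)\Big)\le e^{-y}.\tag{8}$$

For (a), apply (8) to $V(t)$, $U(t)$ and $\mathbb I\{X\le t\}$ on $[0,1]$, with $m=1$ and $y=\log(3\tau^3)$. Take left limits to treat $S$. If $n<\log\tau$, the claim is trivial for $c_1\ge3$.

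For (b), put $a=v-v(s)$ and $D=\mu-\mu(s)$, so that $g=\mu(s)a-v(s)D$. On $[s,t]$,
$$|\hat g-g|\le|\hat a-a|+|\hat D-D|+a(t)|\hat\mu(s)-\mu(s)|+D(t)|\hat v(s)-v(s)|.$$
Let $m=a(t)+D(t)$. Then $a(t),D(t)\le1\wedge\sqrt m$. Applying (8) to each of the four terms gives
$$\sup_{[s,t]}|\hat g-g|\le4C'\big(\sqrt{my/n}+y/n\big)$$
with probability at least $1-4e^{-y}$. For $y<1$ this statement is vacuous, so it holds for all $y>0$. Choose $y=cn\xi^2/(m+\xi)$ with a small absolute $c$. Finally, $D(t)\le t-s$ and $a=(g+v(s)D)/\mu(s)$ imply $m\le2(t-s+g(t)_+)/\mu_*$. ∎

## Appendix B. Proof of Theorem 3

We prove a more general statement, which is also used in Appendix C.

**Proposition 1 (Loss of AUDIT).** Let $n\le2\bar n$, and allow any $\epsilon\ge2/\tau$.

(i) For every instance and candidate, AUDIT$(s,\epsilon,1)$ satisfies
$$G(n)\lesssim n\epsilon+\sqrt{n\log\tau}.$$
The same holds for AUDIT$(s,\epsilon,s)$ with the additional term $n\Delta(s)\mathbb I\{t^*>s\}$.

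(ii) If $\Delta(s)\le\epsilon/2$, neither version raises an alarm on the clean event, and
$$G(n)-n\Delta(s)\lesssim\sum_{j\in\mathcal J}(j+1)\Big(1+\frac{z(u_j)-s}{u_j}\Big),$$
where $u_j=2^j\epsilon$ and $\mathcal J=\{0\}\cup\{j\ge1:u_j\le2/\mu_*\}$.

*Proof.* **Step 1: discarding the optimum.** Let $\mathcal M$ be the event that the audit reaches some $b_m<t^*$. It is empty if $t^*\le s$. We claim that, when $b_0=1$,
$$\Delta(s)\,\mathbb P(\mathcal M)\lesssim\epsilon.\tag{9}$$
Suppose $x=t^*-s>0$, and put $u=g(t^*)\ge\mu_*\Delta(s)$. The claim is immediate if $u\le2\epsilon$, so assume $u>2\epsilon$.

If an epoch of length $k$ discards $t^*$, then $g(t^*)-\hat g(t^*)\ge\xi$, where $\xi=u/2+\beta_k(x)$. Write $\omega=\omega_k(x)$ and $f(\xi)=k\min\{\xi^2/x,\xi\}$. Since $u\le2\xi$, Lemma 3(b) bounds the probability of this deviation by $4e^{-c_0f(\xi)/4}$.

The function $f$ is increasing, and $f(\theta\omega)\ge\theta$ for $\theta\ge1$. By the definition of the bonus, $f(\beta_k(x))\ge(8/c_0)\log_+(\omega/\epsilon)$. Therefore
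$$f(\xi)\ge\frac{f(\beta_k(x))+f(u/2)}2\ge\frac4{c_0}\log_+\frac\omega\epsilon+\frac u{4\omega}-\frac12.$$
The probability is thus at most
$$\frac{5\epsilon}u\cdot\frac u\omega\,e^{-c_0u/(16\omega)}.$$
The ratio $u/\omega$ grows by a factor of at least $\sqrt2$ per epoch. These bounds therefore sum to $\lesssim\epsilon/u$, which proves (9).

**Step 2: proof of (i).** Work on the clean event. Suppose epoch $m$ ends without an alarm, and put $\delta=\delta(2^m)$. Outside $\mathcal M$ we have $t^*\le b_m$, so
$$\mu_*\Delta(s)\le g(t^*)\le\epsilon+4\delta.$$
Also, either $b_{m+1}=s$ or $g(b_{m+1})\ge-\beta_{2^m}(1)-2\delta$. The logarithm in the bonus is at most $\log\tau$, and $g\ge-1$. Hence $-g(b_{m+1})\lesssim\delta$ in both cases. By (6),
$$\Delta(b_{m+1})\lesssim\Delta(s)+\delta\lesssim\epsilon+\delta+\Delta(s)\mathbb I_{\mathcal M}.$$
Sum over the first $n$ trials and add the loss of ELIM after a possible alarm. This gives
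$$G(n)\lesssim n\epsilon+\sqrt{n\log\tau}+n\Delta(s)\mathbb P(\mathcal M).$$
Part (i) follows from Step 1.

**Step 3: proof of (ii).** By (6), $g(t)\le\epsilon/2-\mu_*\Delta(t)$ for all $t$. Clean blocks therefore raise no alarm. Partition $(s,1]$ into
$$H_0=\{t>s:\Delta(t)\le\epsilon\},\qquad H_j=\{t>s:u_j/2<\Delta(t)\le u_j\}\quad(j\in\mathcal J,\ j\ge1).$$
On $H_j$ we have $\epsilon-g(t)\ge\mu_*u_j/2$ and $t-s\le x_j:=z(u_j)-s$. Put $L_j=(x_j+u_j)/u_j^2$.

Consider an epoch of length $k=2^m\ge\theta(j+1)L_j$, where $\theta\ge4$. Then $\omega_k(x_j)\le u_j$, so the logarithm in the bonus is at most $j$. For a sufficiently large $\theta=\theta(\mu_*)$,
$$\beta_k(x_j)\le\frac8{c_0}\big(\theta^{-1/2}+\theta^{-1}\big)u_j\le\frac{\mu_*u_j}4.$$
The bonus is nondecreasing in $x$. Hence $b_{m+1}\in H_j$ requires $\sup_{[s,s+x_j]}|\hat g-g|\ge\mu_*u_j/4$. Since $g\le u_j/2$, Lemma 3(b) bounds this probability by $4e^{-ck/L_j}$, with $c=c(\mu_*)>0$.

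After epoch $0$, the expected number of audit trials in $H_j$ is therefore at most
$$4\theta(j+1)L_j+8\sum_{m\ge0}2^me^{-c2^m/L_j}\lesssim(j+1)L_j.$$
Each of them loses at most $u_j$. Trials at $s$ lose at most $n\Delta(s)$ in total. Epoch $0$ and the complement of the clean event contribute $\lesssim1$. ∎

*Proof of Theorem 3.* Robustness follows from Proposition 1(i) and Lemma 1. For $s=t^*$, part (ii) bounds the regret by a constant times
$$\sum_{j\in\mathcal J}(j+1)+\sum_{j\in\mathcal J}(j+1)\frac{w(u_j)}{u_j}.$$
The first sum is $O(\log^2(1/\epsilon))=O(\Gamma_P(\epsilon))$. In the second, each term with $2u_j\le1$ is at most a constant times $\int_{u_j}^{2u_j}w(u)u^{-2}\log(u/\epsilon)\,du$. The remaining terms total $O(\log(1/\epsilon))$.

For the last assertion, run AUDIT$(t^*,\epsilon/C_0,1)$. By (4), $\Gamma_P(\epsilon/C_0)=O(\Gamma_P(\epsilon))$. Theorem 2 gives the matching lower bound. ∎

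## Appendix C. Proof of Theorem 4

Once robustness is established, the lower bounds follow from Theorems 1 and 2. By Lemma 1, it suffices to bound $G(\bar n)$. Only $O(\log\tau)$ phases start within $\bar n$ trials, and they have $n_k\le2\bar n$ and $\epsilon_k\ge2/\tau$. We apply Proposition 1 conditionally on the past at the start of each audit.

**Step 1: robustness.** Classification, the sweep and phase $0$ use $\lesssim\epsilon\tau$ trials. ELIM loses $\lesssim\epsilon\tau$. By Proposition 1(i), the extrapolation phases lose
$$\lesssim\sum_k\big(\epsilon\sqrt{\tau n_k}+\sqrt{n_k\log\tau}\big)\lesssim\epsilon\tau.$$

It remains to control the additional term for AUDIT$(s,\epsilon,s)$. Condition on a clean classification stage that selects the sweep, with $x=t^*-s>0$ and $\Delta(s)>0$. Then $t^*\le b$ and $\lambda\le r^*S(b)$. By (1),
$$p:=\mathbb P(s<X\le t^*,\ R>0)\ge\Delta(s)+\lambda x.$$
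Let $j$ be the first positive integer such that either $j\ge1/\epsilon$ or the $j$th sweep trial has restart time below $t^*$. In both cases $j\lambda x\ge\log(1/(\epsilon j))$. The preceding $j-1$ trials have restart times at least $t^*$. The sweep therefore passes with probability at most
$$(1-p)^{j-1}\le e^{1-jp}\le e\,\epsilon j\,e^{-j\Delta(s)}\le\epsilon/\Delta(s).$$
The additional term thus contributes $\lesssim\epsilon\tau$ in expectation.

**Step 2: discrete instances.** On the clean event, (7) gives $t^*\le b\le z(4\rho(2^m))$, and $\rho(2^m)=O(\log^{-1/2}\tau)$. For large $\tau$, the interval $(t^*,b]$ therefore contains no atom of $X$.

Call $x$ a *rewarded atom* if $\mathbb P(X=x,R>0)>0$. Either $t^*=t_0$ or $t^*$ is a rewarded atom. Otherwise, (1) and (2) would make $\Delta$ negative just below $t^*$.

Except with probability $e^{-\Omega(\log^2\tau)}$, every rewarded atom occurs at least twice with positive reward among the uncensored samples of the last classification epoch. The algorithm then selects the sweep with $s=t^*$, and the sweep passes. The subsequent audit always plays $t^*$ on the clean event.

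Put $\lambda^*=r^*\mathbb P(X>t^*)>0$. By (1), $\Delta(t)\le\lambda^*(t-t^*)$ for $t\ge t^*$. Since $S(b)\ge\mathbb P(X>t^*)$, (7) gives $\lambda\ge(1-o(1))\lambda^*$. The sweep consequently loses at most
$$(1+o(1))\sum_{1\le i<1/\epsilon}\frac{\log(1/(\epsilon i))}i\le(1+o(1))\Big(\log\frac1\epsilon+\frac12\log^2\frac1\epsilon\Big).$$
Classification loses $O(\log^{3/2}\tau)=o(\log^2(1/\epsilon))$, and the exceptional events contribute $O(1)$.

**Step 3: smooth instances.** Uniqueness, upper semicontinuity and $r''(t^*)<0$ give a constant $c>0$ with
$$r^*-r(t)\ge c(t-t^*)^2\qquad(t\in\mathbb T).\tag{10}$$
For $t<t^*$ we have $v(t)<r^*\mu(t)\le v(t^*)$. A small fixed interval ending at $t^*$ therefore has positive probability of a rewarded completion, and it contains no atoms. Since $b\ge t^*$ on the clean event, the algorithm selects extrapolation except with probability $O(\tau^{-2})$.

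We show by induction that, if all blocks used to compute $s_0,\dots,s_k$ and the intervening audits are clean, then $|s_k-t^*|\le h$ and, for $k\ge1$,
$$\Delta(s_k)=O\Big(\frac{\log\tau}{n_kh^2}\Big),\qquad\Delta(s_k)\le\epsilon_k/2.\tag{11}$$
Our parameters satisfy $\delta(n_0)=o(h^2)$. Since $r^*-r(s_0)\le2\rho(n_0)$, (10) gives $|s_0-t^*|=o(h)$.

Now let $k\ge1$ and $\delta=\delta(n_{k-1})$. Phase $k-1$ raises no alarm, by the induction hypothesis and Proposition 1(ii). Let $T$ be the Taylor polynomial of $r$ of degree $d$ at $s_{k-1}$. The polynomial $\hat p-T$ is $O(\delta+h^{d+1})$ at the interpolation nodes. Lagrange's formula and Taylor's theorem give
$$\sup_{|t-s_{k-1}|\le h}|\hat p'(t)-r'(t)|=O(\delta/h+h^d)=O(\delta/h),$$
where we used $h^d\le\tau^{-1/2}=O(\delta)$. This interval contains $t^*$, so $\hat p(s_k)\ge\hat p(t^*)$. Together with (10), we obtain
$$c(s_k-t^*)^2\le r^*-r(s_k)\le O(\delta/h)\,|s_k-t^*|.$$
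Thus $|s_k-t^*|=O(\delta/h)=o(h)$ and $\Delta(s_k)=O(\delta^2/h^2)=o(\delta)$. Since $\delta=O(\epsilon_k)$, this proves (11), with constants independent of $k$.

By (10) and (11), $z(u)-s_k=O(\sqrt u)$ for $u\ge\epsilon_k$. Proposition 1(ii) bounds the expected loss of phase $k$ by $O(\tau^{\gamma/5}\log\tau+\epsilon_k^{-1/2})$. Adding classification, phase $0$ and the exceptional events gives
$$G(\bar n)=O\Big(\tau^{\gamma/2}+\tau^{\gamma/5}\log^2\tau+\epsilon^{-1/2}\sum_k(n_k/\tau)^{1/4}\Big)=O(\epsilon^{-1/2}).$$
The last step uses $\epsilon\le\tau^{-\gamma}$ and the geometric growth of $n_k\le2\bar n$. ∎

## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- F. Bachoc, T. Cesari and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*, 2021.
- O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 334, 2002.
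- S. Cayci, A. Eryilmaz and R. Srikant. Learning to control renewal processes with bandit feedback. *Proc. ACM Meas. Anal. Comput. Syst.*, 3(2), 2019.
- S. Cayci, A. Eryilmaz and R. Srikant. Continuous-time multi-armed bandits with controlled restarts. arXiv:2007.00081, 2020a.
- S. Cayci, A. Eryilmaz and R. Srikant. Budget-constrained bandits over general cost and reward distributions. *AISTATS*, 2020b.
- S. Cayci et al. Budgeted-bandits with controlled restarts with applications in learning and computing. *TMLR*, 2025.
- N. Cesa-Bianchi, T. Cesari and V. Perchet. Dynamic pricing with finitely many unknown valuations. *ALT*, 2019. arXiv:1807.03288.
- A. Garivier, H. Hadiji, P. Ménard and G. Stoltz. KL-UCB-switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *JMLR*, 23, 2022.
- A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.*, 44(2), 2019.
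- R. Kleinberg and A. Slivkins. Sharp dichotomies for regret minimization in metric spaces. *SODA*, 2010.
- T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.*, 15(3), 1987.
- T. Lattimore, A. György and C. Szepesvári. On learning the optimal waiting time. *ALT*, 2014.
- A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.
- M. Luby, A. Sinclair and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Inform. Process. Lett.*, 47(4), 1993.
- P. Sharoff, N. A. Mehta and R. Ganti. A farewell to arms: sequential reward maximization on a budget with a giving up option. *AISTATS*, 2020.
- A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- H. Zhao and W. Chen. Stochastic one-sided full-information bandit. *ECML PKDD*, 2019.
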